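\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\FPRhat}{\widehat{\mathrm{FPR}}}
\newcommand{\lhat}{\hat{\lambda}}
\newcommand{\Topt}{T_{\eta\text{-opt}}}

\title{\textbf{A Short Proof of False Positive Control in\\
Out-of-Distribution Detection with Human Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An out-of-distribution (OOD) detector can tune its threshold from expert labels while it runs. Vishwakarma, Lin and Vinayak (2024) proposed such a detector. Their main theorem controls its false positive rate (FPR) at all times and bounds how long it takes to reach a feasible, and then a nearly optimal, threshold. The original proof imports a finite-time law of the iterated logarithm, takes a union bound over a grid, and inverts the confidence radius by a long calculation. We give a short proof of all three guarantees from Hoeffding's lemma and Ville's inequality alone. It keeps the original radius and rates and needs neither a grid nor a tail assumption. The original text is ambiguous about whether its counters include OOD points that are never labeled. We prove the theorem with these points included, and show that it is false otherwise. When they are excluded, we recover FPR control provided the sampling probability is at least twice the target FPR.
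\end{abstract}

\section{Introduction}

A deployed classifier should pass unfamiliar inputs to a person. The usual mechanism compares a score with a threshold, and its dangerous error is the false positive: an OOD input accepted as in-distribution (ID). OOD examples are scarce before deployment, so \citet{vlv}, henceforth VLV, learn the threshold online. An expert labels every rejected input and a random fraction $p$ of the accepted ones. The detector then moves to the lowest threshold whose upper confidence bound on the FPR is at most a target $\alpha$.

The threshold decides which labels are collected, so the data are dependent. VLV analyze this loop through five lemmas: unbiasedness of the estimate, the martingale law of the iterated logarithm (LIL) of \citet{bal}, a confidence band over a grid, an inversion of the radius under six side constraints, and a count of OOD arrivals. The imported LIL has a proof of several pages. It is also stated for deterministic bounds on the increments, while the bounds used here are random.

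\begin{tcolorbox}[top=3pt,bottom=3pt,left=3pt,right=3pt]
\textbf{Goal:} Derive all of Theorem 1 of VLV, for their confidence radius, by a short argument from textbook inequalities.
\end{tcolorbox}

\noindent\textbf{Our Contributions:}
\begin{enumerate}[itemsep=2pt,topsep=2pt,leftmargin=*]
\item \textbf{An elementary proof.} Revealing the score before the sampling coin makes the random weight a known quantity, so Hoeffding's lemma applies. The radius of VLV is then what one gets by grouping times according to powers of $3$. By monotonicity, four one-sided bounds replace the confidence band, and one substitution inverts the radius. Appendix~\ref{app:proofs} contains the entire proof.
\item \textbf{A slightly stronger statement.} The thresholds may form any compact set and the scores may have any tails. The burn-in shrinks to a constant, and the term $\gamma^{-2}\log(4/\delta)$ disappears from both time bounds.
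\item \textbf{The scope of the theorem.} The original statement can be read in more than one way. We give counterexamples to the readings that we do not prove. These examples play no role in the proof.
\end{enumerate}

\section{Human-in-the-Loop OOD Detection}

We recall the model and the algorithm of VLV.

\subsection{Problem Setting}

\textbf{Data stream.} Inputs $x_1,x_2,\ldots$ arrive independently. Each is OOD with probability $\gamma$ and ID otherwise, and the two distributions stay fixed. A given function assigns $x_t$ a real score $s_t$. We write $Q$ for the law of an OOD score.

\medskip\noindent\textbf{Thresholds and FPR.} A threshold $\lambda$ accepts the scores above it, so $\FPR(\lambda)=Q((\lambda,\infty))$ and $\FPR(\infty)=0$. Thresholds come from a compact set $\Lambda\subset\R$ with largest element $\Lambda_{\max}$. VLV use a grid with $L$ cells. For us $L\ge1$ is only a parameter of the radius. The target $\lambda^\star$ is the lowest threshold with $\FPR(\lambda^\star)\le\alpha$.

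We assume $\FPR(\Lambda_{\max})<\alpha$. In VLV the threshold $\Lambda_{\max}$ sends every input to the expert, which is the case $\FPR(\Lambda_{\max})=0$.

\subsection{Adaptive Threshold Estimation}

\textbf{Importance sampling.} Start from $\lhat_0=\infty$. At time $t$ put $w_t=1$ if $s_t\le\lhat_{t-1}$, and $w_t=1/p$ otherwise. The expert is consulted ($l_t=1$) with probability $1/w_t$, using a fresh coin. Otherwise $l_t=0$.

\medskip\noindent\textbf{FPR estimate.} Let $I_t=\{u\le t: x_u\text{ is OOD}\}$, and set
\begin{equation}\label{eq:est}
N_t=|I_t|,\qquad V_t=\sum_{u\in I_t}w_u^2,\qquad
S_t(\lambda)=\sum_{u\in I_t}l_uw_u\one\{s_u>\lambda\},\qquad
\FPRhat(\lambda,t)=\frac{S_t(\lambda)}{N_t}.
\end{equation}
In the notation of VLV, $N_t=N^{(o)}_t$ and $V_t=c_tN^{(o)}_t$, where $c_t=1-\beta_t+\beta_t/p^2$ and $\beta_t=N^{(o,p)}_t/N^{(o)}_t$. Here $N_t^{(o,p)}$ counts the OOD points that enter the importance sampling step.

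Both counters thus include points that end up unlabeled. The estimator of VLV has a zero term for each such point, and their proofs of unbiasedness and of the time bounds count these points in $N_t^{(o)}$. Their prose also suggests counting labeled points only, which is all a deployed system can do. Section~\ref{sec:limits} treats that reading.

\medskip\noindent\textbf{Upper confidence bound.} The radius of VLV at confidence parameter $\delta/2$ is
\begin{equation}\label{eq:psi}
\psi_t=\frac{r(V_t)}{N_t},\qquad r(v)=\sqrt{3v\,h(v)},\qquad
h(v)=2\log\log\frac{3v}{2}+\log\frac{4L}{\delta}.
\end{equation}
A threshold $\lambda\in\Lambda$ is \emph{feasible} at time $t$ if $\FPRhat(\lambda,t)+\psi_t\le\alpha$. The algorithm takes $\lhat_t$ to be the lowest feasible threshold. If there is none, or if $\psi_t$ is not yet defined, then $\lhat_t=\infty$.

Let $t_0=\min\{t:V_t\ge18\}$. The functions $h$ and $r$ are positive and increasing on $[18,\infty)$.

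\section{Theoretical Guarantees}

\begin{definition}[$\eta$-optimality]
A threshold $\lambda$ is $\eta$-optimal if $\FPR(\lambda^\star)-\FPR(\lambda)\le\eta$.
\end{definition}

Any $\lambda$ with $\FPR(\lambda)\ge\alpha-\eta$ is $\eta$-optimal. In particular, there is nothing to prove when $\eta\ge\alpha$.

\begin{theorem}\label{thm:main}
Let $\alpha,\delta,p,\gamma\in(0,1)$ and $\eta\in(0,\alpha)$. Choose $\kappa\ge2$ with $\FPR(\Lambda_{\max})\le\alpha-2\alpha/\kappa$. Put $C_1=30\kappa^2/p^2$, $C_2=L$, $C_3=3\kappa/p^2$, and
\[
T_f=\frac{2C_1}{\gamma\alpha^2}\log\Big(\frac{4C_2}{\delta}\log\frac{C_3}{\alpha}\Big),\qquad
\Topt=\frac{8C_1}{\gamma\eta^2}\log\Big(\frac{4C_2}{\delta}\log\frac{2C_3}{\eta}\Big).
\]
The following hold together with probability at least $1-\delta$.
\begin{enumerate}[itemsep=2pt,topsep=2pt,leftmargin=*]
\item \textbf{Controlled FPR.} $\FPR(\lhat_t)<\alpha$ whenever $t\ge t_0$.
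\item \textbf{Time to reach feasibility.} A feasible threshold exists whenever $t\ge T_f$.
\item \textbf{Time to reach $\eta$-optimality.} Let $T\ge\Topt$ be any time with $\FPRhat(\lhat_T,T)\ge\alpha-\eta/2$. Then
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=1pt]
\item $\lhat_T$ is $\eta$-optimal;
\item $\lhat_t$ is $\eta$-optimal for every $t\ge\Topt$, if $\kappa$ was chosen large enough that
\begin{equation}\label{eq:res}
\FPR(\Lambda)\cap[\alpha-\eta,\alpha)\ne\emptyset
\quad\Longrightarrow\quad
\FPR(\Lambda)\cap[\alpha-\eta,\alpha-\eta/\kappa]\ne\emptyset.
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Here we compare the statement with the original.

\medskip\noindent\textbf{Recovering the theorem of VLV.} Their theorem asserts that suitable constants $C_1,C_2,C_3$ exist. Every sufficiently large $\kappa$ meets both of our requirements, so \eqref{eq:res} places no restriction on the problem. Their time bounds are ours plus $\gamma^{-2}\log(4/\delta)$. Their guarantees begin at
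\[
t_0'=\min\{t:N_t\ge n_0\},\qquad\text{where } n_0=\min\{u:V_u\ge173\log(8/\delta)\},
\]
and $t_0'\ge n_0\ge t_0$. Parts 1, 2 and 3(b) therefore give their three claims.

\medskip\noindent\textbf{Size of the constants.} When $\FPR(\Lambda_{\max})=0$, Parts 1, 2 and 3(a) hold with $\kappa=2$. The constants are then distribution-free and of the same order as the worst-case constants of VLV. The factor $p^{-2}$ enters only as a bound on $c_t$. As in VLV, any better bound that is valid at the times concerned can replace it.

\medskip\noindent\textbf{The two forms of optimality.} VLV state the hypothesis of Part 3 at a single time, as in (b). Their proof uses it at the time of the conclusion, as in (a). For (b), the value $\kappa=2$ still suffices if $\FPR(\Lambda_{\max})=0$ and each grid cell has OOD mass at most $\eta/2$: take the last grid point with FPR at least $\alpha-\eta$. On an arbitrary grid one can use $\kappa=2\alpha/\Delta$, where $\Delta$ is the least positive value of $\alpha-\FPR(\lambda)$ on the grid. This choice does not depend on $\eta$, $\delta$, $\gamma$ or $p$. Proposition~\ref{prop:grid} shows why the distribution has to enter.

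\section{Limits of the Guarantees}\label{sec:limits}

\textbf{Counting labeled points only.} The counters admit two other readings. Let $K_t$ be the number of $u\in I_t$ with $w_u=1/p$ and $l_u=1$. In \emph{Variant I} put $n_t=N_t$. In \emph{Variant II} let $n_t$ be the number of labeled OOD points. Each variant runs the algorithm with $n_t$ in place of $N_t$ and $v_t=n_t-K_t+K_t/p^2$ in place of $V_t$, and its starting times are defined accordingly. The theorem of VLV, which allows every $p$, is false for both.

\begin{proposition}\label{prop:counts}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt,leftmargin=*]
\item For either variant and every $\delta\in(0,1)$, there is an instance in which, with probability greater than $\delta$, $\FPR(\lhat_t)>\alpha$ at some $t\ge t_0'$.
\item If $p\ge2\alpha$, then Part 1 holds for both variants, and all of Theorem~\ref{thm:main} holds for Variant I.
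\item For Variant II, Part 3(a) can fail for every choice of constants, even when $p\ge2\alpha$.
\end{enumerate}
\end{proposition}

The values $p=0.2$ and $\alpha=0.05$ chosen by VLV satisfy $p\ge2\alpha$.

\medskip\noindent\textbf{Coarse grids.} A threshold that is barely feasible can become infeasible one step later, and the next grid point may be far from optimal.

\begin{proposition}\label{prop:grid}
Let $\alpha=0.3$, $\eta=0.1$, $\gamma=\frac12$ and $\Lambda=\{0,\frac12,1\}$. Fix any $p\in(0,1)$, $C_1\ge2$ and $C_2,C_3\ge1$, and use them to define $T=\lceil\Topt+\gamma^{-2}\log(4/\delta)\rceil$. There is a law $Q$ with $\FPR(1)=0$ such that, for all small $\delta$, the following event has probability greater than $\delta$: $T\ge t_0'$, $\FPRhat(\lhat_T,T)\in[\alpha-\eta/2,\alpha]$, and $\lhat_{T+1}$ is not $\eta$-optimal.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:limits}.

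\section{Related Works}

\textbf{OOD detection with human feedback.} The algorithm, the radius and the three guarantees are due to \citet{vlv}, and our last step from confidence bounds to Parts 1, 2 and 3(a) is essentially theirs. \citet{asat} also learn the scoring function. They state an analogue of Part 1 for a self-normalized estimator, again by way of a martingale LIL. We know of no other proof of the theorem.

\medskip\noindent\textbf{Time uniform confidence sequences.} A union bound over geometric epochs is a classical device \citep{dr}, known as peeling or stitching \citep{jam,how}. \citet{how} develop it for general exponential supermartingales whose variance process need only be adapted. Step 2 of Lemma~\ref{lem:conf} is a simple instance of this method, which we prove directly. In a selective auditing problem, \citet{ao} also combine Hoeffding's lemma with stitching, using the worst-case weight at every step. Time-uniform bands for importance-weighted distribution functions appear in \citet{ws} and \citet{mh}. Those bands have different radii from \eqref{eq:psi}.

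\medskip\noindent\textbf{Risk control.} For a monotone risk, safety can be checked at the boundary threshold alone. We take this idea from \citet{bates} and from \citet{xu}, who use it with actively queried labels for a betting-based threshold rule. We apply it to both tails, so that it also gives the time bounds.

\section{Conclusion}

The three guarantees of VLV follow from two short lemmas that rest on Hoeffding's lemma and Ville's inequality. The argument also shows which counters make the theorem true. If only labeled points are counted, FPR control fails for small $p$ and holds for $p\ge2\alpha$. We have not determined the exact range of $p$ for which it holds.

\appendix
\section{Appendix}

After a table of symbols, Section~\ref{app:proofs} proves Theorem~\ref{thm:main}. Section~\ref{app:limits} proves the two propositions and is not needed for the theorem.

\subsection{Glossary}

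\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$Q$, $\gamma$ & law of an OOD score; probability that an input is OOD\\
$w_t$, $l_t$ & inverse probability of consulting the expert; indicator of doing so\\
$I_t$, $N_t$ & OOD arrival times up to $t$; their number\\
$V_t$ & sum of $w_u^2$ over $I_t$, so that $N_t\le V_t\le N_t/p^2$\\
$\psi_t$ & confidence radius $r(V_t)/N_t$, see \eqref{eq:psi}\\
$t_0$ & first time with $V_t\ge18$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proofs}\label{app:proofs}

\textbf{Proof outline.} Lemma~\ref{lem:conf} shows that the radius is valid, and Lemma~\ref{lem:width} shows when it is small. The theorem follows by comparing the estimate with four fixed levels. We use two standard facts.
\begin{itemize}[itemsep=1pt,topsep=2pt,leftmargin=*]
\item \emph{Hoeffding's lemma} \citep{hoef}. If $X$ has mean zero and lies in an interval of length $w$, then $\E e^{\theta X}\le e^{\theta^2w^2/8}$ for all $\theta\in\R$.
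\item \emph{Ville's inequality} \citep{ville}. A nonnegative supermartingale that starts at $1$ ever reaches $e^a$ with probability at most $e^{-a}$.
\end{itemize}

\begin{lemma}[Validity of the radius]\label{lem:conf}
Fix $q\in[0,1]$. Each of the following holds with probability at least $1-\delta/8$, simultaneously for all $t\ge t_0$ and all $\lambda\in\R\cup\{\infty\}$:
\begin{align}
\FPR(\lambda)\ge q\quad&\Longrightarrow\quad\FPRhat(\lambda,t)>q-\psi_t,\label{eq:low}\\
\FPR(\lambda)\le q\quad&\Longrightarrow\quad\FPRhat(\lambda,t)<q+\psi_t.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
For a fixed Borel set $A\subseteq\R$, let $M_t=\sum_{u\in I_t}\big(l_uw_u\one_A(s_u)-Q(A)\big)$.

\emph{Step 1: the score, then the coin.} Condition on everything before time $t$ and on $x_t$ being OOD. The increment of $M_t$ is $\xi+\zeta$, where
\[
\xi=\one_A(s_t)-Q(A),\qquad \zeta=(l_tw_t-1)\one_A(s_t).
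\]
The variable $\xi$ has mean zero and lies in an interval of length $1$. Given $s_t$, both $\xi$ and $w_t$ are known, while $\zeta$ has mean zero and lies in an interval of length $w_t$. Apply Hoeffding's lemma to $\zeta$ given $s_t$, and then to $\xi$:
\[
\E\, e^{\theta(\xi+\zeta)-\theta^2(1+w_t^2)/8}\le\E\, e^{\theta\xi-\theta^2/8}\le1.
\]
We have $1+w_t^2\le2w_t^2$, and an ID input changes neither $M_t$ nor $V_t$. Hence $\exp(\theta M_t-\theta^2V_t/4)$ is a supermartingale for every real $\theta$. For $x,v>0$ and either fixed sign, Ville's inequality with $\theta=\pm2x/v$ gives
\begin{equation}\label{eq:max}
\P\big(\exists t:\ \pm M_t\ge x,\ V_t\le v\big)\le e^{-x^2/v}.
\end{equation}

\emph{Step 2: powers of $3$.} Let $a_k=2\cdot3^{k-1}$. If $t\ge t_0$, then $a_k\le V_t<3a_k$ for some $k\ge3$, and so $r(V_t)\ge r(a_k)$. Use \eqref{eq:max} with $x=r(a_k)$ and $v=3a_k$, for which $x^2/v=h(a_k)$:
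\begin{equation}\label{eq:peel}
\P\big(\exists t\ge t_0:\ \pm M_t\ge N_t\psi_t\big)
\le\sum_{k\ge3}e^{-h(a_k)}=\frac{\delta}{4L}\sum_{k\ge3}\frac1{(k\log3)^2}\le\frac\delta8.
\end{equation}

\emph{Step 3: one set for all thresholds.} For \eqref{eq:low}, let $A$ be the intersection of the half-lines $(\lambda,\infty)$ with $\FPR(\lambda)\ge q$, or $\R$ if there are none. They are nested, so $Q(A)\ge q$ by continuity of measure. Each contains $A$, so $\FPRhat(\lambda,t)\ge q+M_t/N_t$ for all these $\lambda$. For \eqref{eq:up}, let $A$ be the union of the half-lines with $\FPR(\lambda)\le q$. Then $Q(A)\le q$ and $\FPRhat(\lambda,t)\le q+M_t/N_t$ for all these $\lambda$. In each case \eqref{eq:peel} finishes the proof.
\end{proof}

\begin{lemma}[Size of the radius]\label{lem:width}
Let $c=p^{-2}$. With probability at least $1-\delta/4$, for all $\mu\in(0,1]$ and all
\[
t\ge\tau(\mu):=\frac{60c}{\gamma\mu^2}\log\Big(\frac{4L}{\delta}\log\frac{3c}{\mu}\Big),
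\]
we have $N_t\ge29$, hence $t\ge t_0$, and $\psi_t\le\mu$.
\end{lemma}

\begin{proof}
Since $1-\gamma+\gamma/e\le e^{-\gamma/2}$, the process $\exp(\gamma t/2-N_t)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/4$ we have $N_t>\gamma t/2-\log(4/\delta)$ for all $t$. Work on this event, and put
\[
y=\frac{3c}{\mu}\ge3,\qquad H=\log\Big(\frac{4L}{\delta}\log y\Big)\ge\log\frac4\delta>1,\qquad z=\frac{\mu^2N_t}{c}.
\]
For $t\ge\tau(\mu)$ we get $N_t\ge z\ge30H-H\ge29$. From $V_t\le cN_t$ and $z\le e^{z-1}$ we get $3V_t/2\le zy^2\le y^{2z}$. Since $4\le4L/\delta$, this gives
\[
h(V_t)\le2\log(2z\log y)+\log\frac{4L}{\delta}\le2\log z+2H.
\]
Finally, $z\ge29H$ and $(\log z)/z$ decreases for $z\ge e$, so
\[
\frac{\psi_t^2}{\mu^2}\le\frac{3h(V_t)}{z}\le\frac{6(\log z+H)}{z}\le\frac{6(\log29+1)}{29}<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
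Note that $T_f=\tau(\alpha/\kappa)$ and $\Topt=\tau(\eta/(2\kappa))$. Take the event of Lemma~\ref{lem:width}, the event \eqref{eq:low} for $q=\alpha$, and the events \eqref{eq:up} for $q=\alpha-2\alpha/\kappa$, $\alpha-\eta$ and $\alpha-\eta/\kappa$. All five occur with probability at least $1-3\delta/4$. Assume that they do.

\emph{Controlled FPR.} By \eqref{eq:low}, no threshold with $\FPR(\lambda)\ge\alpha$ is feasible at any $t\ge t_0$. The fallback $\lhat_t=\infty$ has FPR zero.

\emph{Time to reach feasibility.} For $t\ge T_f$ we have $\psi_t\le\alpha/\kappa$. By \eqref{eq:up},
\[
\FPRhat(\Lambda_{\max},t)+\psi_t<\alpha-2\alpha/\kappa+2\psi_t\le\alpha.
\]

\emph{Time to reach $\eta$-optimality.} For $t\ge\Topt$ we have $\psi_t\le\eta/(2\kappa)$. If $\FPR(\lhat_T)\le\alpha-\eta$, then \eqref{eq:up} gives $\FPRhat(\lhat_T,T)<\alpha-\eta/2$, against the hypothesis. So $\FPR(\lhat_T)>\alpha-\eta$, which proves (a).

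Together with Part 1, this shows that $\lhat_T$ is an element of $\Lambda$ with FPR in $(\alpha-\eta,\alpha)$. By \eqref{eq:res}, some $\lambda\in\Lambda$ has $\alpha-\eta\le\FPR(\lambda)\le\alpha-\eta/\kappa$. For every $t\ge\Topt$, \eqref{eq:up} gives
\[
\FPRhat(\lambda,t)+\psi_t<\alpha-\eta/\kappa+2\psi_t\le\alpha.
\]
Thus $\lhat_t\le\lambda$ and $\FPR(\lhat_t)\ge\alpha-\eta$, which proves (b).
\end{proof}

\subsection{Additional Proofs and Counterexamples}\label{app:limits}

All examples use $\Lambda=\{0,\frac12,1\}$ and $L=2$. We toss a coin with heads probability $p$ at every step, so that $l_t=1$ exactly when $s_t\le\lhat_{t-1}$ or the coin shows heads.

\begin{proof}[Proof of Proposition~\ref{prop:counts}]
(a) Let $\alpha=0.3$ and let $Q$ be uniform on $[-2,1]$, so that $\FPR(0)=\frac13$ and $\FPR(\frac12)=\frac16$. Consider the auxiliary run in which every coin shows tails. It has $v_t=n_t$ and does not depend on $p$. Every score at most $0$ is labeled, so almost surely $\liminf n_t/N_t\ge\frac23$ and the radius tends to $0$. By the strong law,
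\[
\limsup_t S_t(\tfrac12)/n_t\le\tfrac16\big/\tfrac23=\tfrac14<\alpha.
\]
So $\lhat_t\le\frac12$ from some time on, and after that no score above $\frac12$ is labeled. Since $Q((0,\frac12])=\frac16$, it follows that $\limsup S_t(0)/n_t\le\frac14$ too. Hence $\lhat_t=0$ eventually.

Fix a time $t$ at which the auxiliary run has $t\ge t_0'$ and $\lhat_t=0$ with probability greater than $(1+\delta)/2$. The true run agrees with it up to time $t$, except with probability at most $tp$. Now take $p<(1-\delta)/(2t)$.

\smallskip
(b) Let $A$ be the set used for \eqref{eq:low} with $q=\alpha$, and let $Y_u=l_uw_u\one_A(s_u)\,\alpha/Q(A)$. Given the past and that $x_u$ is OOD, $Y_u$ lies in $[0,1/p]$ and has mean $\alpha$. So $\E Y_u^2\le\alpha/p\le\frac12$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ then gives $\E e^{\theta(\alpha-Y_u)}\le e^{\theta^2/4}$ for $\theta\ge0$. Thus \eqref{eq:max} holds with the plus sign for $\sum_{u\in I_t}(\alpha-Y_u)$, with $N_t$ in place of $V_t$. Apply Step 2 to $\max(N_t,18)$. With probability at least $1-\delta/8$, whenever $v_t\ge18$ and $\FPR(\lambda)\ge\alpha$,
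\[
S_t(\lambda)\ge\sum_{u\in I_t}Y_u>\alpha N_t-r(m),\qquad m=\max(N_t,v_t).
\]
Suppose such a $\lambda$ were feasible, that is, $S_t(\lambda)\le\alpha n_t-r(v_t)$. Then $r(v_t)\le\alpha n_t\le\alpha v_t$. The ratio $r(v)/v$ decreases on $[18,\infty)$, because $vh'(v)<1<h(v)$ there. Using $n_t\le\min(N_t,v_t)$, we obtain
\[
r(m)\le r(v_t)+\alpha(m-v_t)\le r(v_t)+\alpha(N_t-n_t).
\]
Hence $S_t(\lambda)>\alpha n_t-r(v_t)$, a contradiction. This proves Part 1.

The proofs of Lemmas~\ref{lem:conf} and~\ref{lem:width} use nothing about $\lhat_{t-1}$ except that the past determines it. Variant I has the estimate \eqref{eq:est}, and its radius is at most $\psi_t$ once $N_t\ge18$. So the proofs of Parts 2 and 3 apply to it, with the event above replacing \eqref{eq:low}.

\smallskip
(c) Let $\alpha=0.2$, $p=\delta=\frac12$ and $\eta=0.01$. Let the three thresholds have FPRs $0.2$, $0.18$ and $0$. By the proof of (b), with probability at least $15/16$ the threshold $0$ is never chosen from $t_0$ on. Work on this event. Every later OOD point with score at most $\frac12$ or with heads is labeled, and such points form a limiting fraction $0.91$ of the OOD points. Also $S_t(\frac12)/N_t\to0.18$ almost surely, by the strong law for bounded martingale differences. As $0.18/0.91<\alpha$, eventually $\lhat_t=\frac12$. The estimate then tends to $0.18/0.91>\alpha-\eta/2$, although $\FPR(\lambda^\star)-\FPR(\frac12)=0.02>\eta$.
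\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Let $D=\log(1/\delta)\to\infty$. Then $T/D\to2a$, where $a=800C_1+2$. Put $\Delta=\sqrt{3/a}<\eta/2$, and let the three thresholds have FPRs $\alpha$, $\alpha-\Delta$ and $0$.

ID inputs do not affect the algorithm. We may therefore index $S$ and $V$ by the number $n$ of OOD arrivals, and the resulting process is independent of the arrival times. The threshold $\frac12$ is feasible exactly when
\[
\sigma_n:=\alpha n-S_n(\tfrac12)-r(V_n)\ge0.
\]
Let $m$ be the first such $n$. Up to and including index $m$ all weights are $1$, so $V_n=n$ and $S_n(\frac12)$ agrees with a random walk with Bernoulli$(\alpha-\Delta)$ steps. We have $m>D$, since $r(n)>n$ for $1\le n\le D$. For $n=xD$ with $1\le x\le2a$, the value of $\sigma_n/D$ computed from this walk with $V_n=n$ tends to $\Delta x-\sqrt{3x}$, uniformly in probability. This limit changes sign at $x=a$. So with probability tending to $1$,
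\[
m=aD+o(D)=T/2+o(D)\qquad\text{and}\qquad S_m(\tfrac12)/m>\alpha-\eta/2.
\]
The count $N_T$ is Binomial$(T,\frac12)$ and independent of $(m,S_m)$. By Stirling's formula, these relations and $N_T=m$ hold together with probability $e^{-o(D)}$. In that case $\lhat_T\le\frac12$ and $\FPRhat(\lhat_T,T)\in[\alpha-\eta/2,\alpha]$.

With conditional probability $\gamma(\alpha-\Delta)p$, the next input is a labeled OOD point with score above $\frac12$. Then $\sigma_{m+1}\le\sigma_{m-1}+2\alpha-1<0$, so $\lhat_{T+1}\ge1$, which is not $\eta$-optimal.

Finally, $t_0'>T$ requires $N_{\lfloor T/4\rfloor}<173\log(8/\delta)$ or $N_T<T/4$. Since $T\ge3200D$ for large $D$, Hoeffding's inequality bounds the probability of this by $e^{-\Omega(D)}$. The event in the proposition therefore has probability $e^{-o(D)}$, which exceeds $\delta=e^{-D}$ for small $\delta$.
\end{proof}

\end{document}
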